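# BEYOND THE DISTANCE BOUND ON THE DUALITY GAP IN BINARY QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi_1\le\dots\le\xi_n$ be the eigenvalues of the optimal Lagrangian matrix of a binary quadratic program, and let its nullity $r$ satisfy $0<r<n$. Sun, Liu, Li and Gao showed that the duality gap is at least $\xi_{r+1}\delta^2$, where the distance $\delta$ is found by enumerating $O(n^r)$ cells. Taking the optimal multiplier and the spectral decomposition as given, we strengthen this theorem in three ways. First, for any $\Delta\ge0$, one can either replace $\delta^2$ by $\delta^2+\Delta$ or solve the problem, after inspecting at most $(100n/r)^r\exp(\pi\sqrt{n\Delta/3})$ binary points. Second, with $\eta=1-\xi_{r+1}/\xi_n$, we give a bound that is never weaker than the distance bound and has error at most $\frac43\eta^2\xi_nn$. The error of the distance bound can be of order $\eta\xi_nn$. Third, for fixed $r$, the whole gap can be closed in $\exp(7\eta n)\,\mathrm{poly}(n)$ operations. Already for $r=1$, the order $\eta^2$ is optimal for polynomial-time bounds unless P = NP, and both exponents have optimal order under the Exponential Time Hypothesis.

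**Key words.** Binary quadratic programming; duality gap; semidefinite relaxation; spectral bounds; subexponential algorithms.

**AMS subject classifications.** 90C10, 90C22, 90C46, 68Q17

## 1. Introduction

Let $\mathbb B=\{-1,1\}^n$. Given a symmetric matrix $Q$ and a vector $c$, we study the problem

$$(P)\qquad \min_{x\in\mathbb B}\ f(x)=x^TQx+2c^Tx .$$

It contains the maximum cut problem and is therefore NP-hard. Its Lagrangian dual is

$$(D)\qquad \max_{\lambda\in\mathbb R^n}\ d(\lambda),\qquad d(\lambda)=\inf_{x\in\mathbb R^n}L(x,\lambda),\qquad L(x,\lambda)=f(x)+\sum_{i=1}^n\lambda_i(x_i^2-1).$$

Write $v(\cdot)$ for optimal values and $e$ for the all-ones vector. Problem $(D)$ has a unique solution $\lambda^*$ [13]. Put

$$Q^*=Q+\mathrm{diag}(\lambda^*),\qquad C=\{x\mid Q^*x+c=0\},\qquad \delta=\mathrm{dist}(\mathbb B,C).$$

Let $0=\xi_1=\dots=\xi_r<\xi_{r+1}\le\dots\le\xi_n$ be the eigenvalues of $Q^*$, with orthonormal eigenvectors $U_1,\dots,U_n$. There is no gap when $r=0$ or $r=n$, so we assume $0<r<n$ throughout. For $r\le k<n$, set $\eta_k=1-\xi_{k+1}/\xi_n$.

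Extending a result of Malik et al. [13] for $c=0$, Sun, Liu, Li and Gao [15, Theorem 1] proved

$$v(P)\ \ge\ \nu:=v(D)+\xi_{r+1}\delta^2. \tag{1.1}$$

They computed $\delta$ from the $O(n^r)$ cells of a hyperplane arrangement. Since $v(P)-v(D)\le\xi_n\delta^2$, the error of their bound satisfies

$$v(P)-\nu\ \le\ \eta_r\,(v(P)-v(D))\ \le\ \eta_r\xi_n\delta^2. \tag{1.2}$$

Refinements of (1.1) use further eigenvectors [5, 6, 9], a weighted distance [17], or a parametric dual [18]. Linear constraints are treated in [19]. Guruswami and Sinop [8] approximate positive semidefinite binary quadratic programs within a ratio governed by a higher eigenvalue, and Anderson et al. [3] obtain an additive error proportional to an eigenvalue threshold. As far as we know, the published error guarantees are of first order in $\eta_k$ in the worst case.

The proof of (1.1) works for any dual feasible multiplier. Our results come from using the optimality of $\lambda^*$. There are three of them.

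1. For every $\Delta\ge0$, the bound $\min\{v(P),\,v(D)+\xi_{r+1}(\delta^2+\Delta)\}$ can be computed in $(100n/r)^r\exp(\pi\sqrt{n\Delta/3})\,\mathrm{poly}(n)$ operations (Theorem 1). No assumption on the positive eigenvalues is needed. For $\Delta>0$ this strictly improves (1.1) whenever (1.1) is not exact. The cost is polynomial for fixed $r$ and $\Delta=O((\log n)^2/n)$, and subexponential when $r$ and $\Delta$ are $o(n)$.
2. A bound $\mu_r\ge\nu$ has error at most $\frac43\eta_r^2\xi_nn$ (Theorem 2). For fixed $r$, it can be approximated using polynomially many convex quadratic programs. This guarantee is sharper than $\eta_r\xi_n\delta^2$ when $\eta_r<3\delta^2/(4n)$.
3. For fixed $r$, problem $(P)$ can be solved in $\exp(7\eta_rn)\,\mathrm{poly}(n)$ operations (Theorem 3).

All three theorems are proved with $r$ replaced by any $k\in\{r,\dots,n-1\}$, so they also improve the spectral bounds that use $k$ eigenvectors. Their orders are optimal under standard complexity assumptions (Theorem 4).

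As in [15], $\lambda^*$ and the spectral decomposition of $Q^*$ are regarded as known. Our upper bounds count operations on real numbers, including square roots, exponentials and logarithms. The hardness results concern rational instances with $\lambda^*=0$ in the Turing model.

Several tools are borrowed. Sampling a Gaussian vector from a semidefinite solution goes back to Goemans and Williamson [7]. Expressing a partition function through a randomly perturbed maximum is the method of Hazan and Jaakkola [11]. Searching a grid in the nonconvex directions is due to Vavasis [16]; see also [3]. The scarcity of weak local fields at an optimum, which is the intuition behind Lemma 3, is familiar from spin glasses [14].

Section 2 proves a smoothing inequality. Section 3 derives the two bounds from it and compares them with earlier ones. Section 4 treats computation, hardness and the sharpness of the constants. Section 5 discusses limitations.

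## 2. Lagrangian dual and a smoothing inequality

We first record what the optimality of $\lambda^*$ says about $C$, and then turn it into an inequality.

The semidefinite relaxation of $(P)$ minimizes $Q\bullet Y+2c^Tx$ subject to $Y\succeq xx^T$ and $Y_{ii}=1$. Let $(\bar Y,\bar x)$ be an optimal solution. Complementarity [15, Lemma 1] gives $Q^*\bar x+c=0$ and $Q^*\bar Y+c\bar x^T=0$. Hence $\Sigma=\bar Y-\bar x\bar x^T$ satisfies

$$\Sigma\succeq0,\qquad \Sigma_{ii}=1-\bar x_i^2,\qquad Q^*\Sigma=0, \tag{2.1}$$

and

$$L(x,\lambda^*)=v(D)+(x-\bar x)^TQ^*(x-\bar x). \tag{2.2}$$

The following converse will be used to construct examples.

**Lemma 1.** *Let $F\ge0$ be a quadratic function on $\mathbb R^n$. Suppose a random vector $Z$ satisfies $F(Z)=0$ and $\mathbb EZ_i^2=1$ for all $i$. Then the instance $f=F-F(0)$ has $\lambda^*=0$, $L(\cdot,\lambda^*)=v(D)+F$ and $C=F^{-1}(0)$.*

*Proof.* For every $\lambda$, we have $d(\lambda)\le\mathbb EL(Z,\lambda)=-F(0)=d(0)$. □

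Call a function $q$ *admissible* if

$$q(x)=(x-\bar x)^TA(x-\bar x),\qquad 0\preceq A\preceq I,\qquad \ker Q^*\subseteq\ker A,$$

and write $q_*=\min_{x\in\mathbb B}q(x)$. Two examples are $\mathrm{dist}(x,C)^2$ and $(L(x,\lambda^*)-v(D))/\xi_n$. For $y\in\mathbb R^n$, define the majorant

$$q_y(x)=q(x)+(x-y)^T(I-A)(x-y)=\phi+\|x-h\|^2. \tag{2.3}$$

Here $h=y-A(y-\bar x)$, and the constant $\phi$ does not depend on $x$. Below, $\gamma$ denotes a standard normal variable, and $\mathrm{sign}(0)=1$.

**Lemma 2.** *Let $q$ be admissible, and let $\phi,h$ be as in (2.3). Let $S$ be either uniform on $[-a,a]$, or of the form $R\gamma$ with $R\ge0$ square integrable and independent of $\gamma$. Then*

$$q_*\ \le\ \phi+\sum_{i=1}^n\big(1+h_i^2-2\,\mathbb E|h_i+S|\big)+4n\,\mathbb ES^2. \tag{2.4}$$

*Proof.* In the uniform case, put $R=a/\sqrt2$. In both cases, $\mathbb E[S\mid R]=0$ and $\mathbb ER^2\le2\,\mathbb ES^2$. Take $W\sim N(0,\Sigma)$ independent of $(S,R)$, and set

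$$G=S\bar x+RW,\qquad x=\mathrm{sign}(h+G),\qquad x'=(1+S)x-G.$$

By (2.1), $AW=0$ almost surely. Since $x'-\bar x=(1+S)(x-\bar x)-RW$, we obtain

$$(1+S)^2q_*\le(1+S)^2q(x)=q(x')\le q_y(x')=\phi+\sum_i\big(1+S-|h_i+G_i|\big)^2 .$$

The left side has expectation at least $q_*$, because $q_*\ge0$ and $\mathbb ES=0$. The $i$th summand on the right has expectation

$$1+h_i^2-2\,\mathbb E|h_i+G_i|+\Big\{\mathbb ES^2+\mathbb EG_i^2-2\,\mathbb E\big[S|h_i+G_i|\big]\Big\}.$$

We have $\mathbb E[S|h_i+RW_i|]=0$, so the triangle inequality gives $\big|\mathbb E[S|h_i+G_i|]\big|\le|\bar x_i|\,\mathbb ES^2$. Also $\mathbb EG_i^2=\bar x_i^2\,\mathbb ES^2+(1-\bar x_i^2)\,\mathbb ER^2$. The expression in braces is therefore at most

$$\big[(1+|\bar x_i|)^2+2(1-\bar x_i^2)\big]\mathbb ES^2=\big[4-(1-|\bar x_i|)^2\big]\mathbb ES^2\le4\,\mathbb ES^2 .$$

It remains to prove that $\mathbb E|h_i+G_i|\ge\mathbb E|h_i+S|$. If $S=R\gamma$, then $G_i=R(\bar x_i\gamma+W_i)$ has the same law as $S$, and equality holds.

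If $S$ is uniform, take $\gamma$ independent of $S$. For $\varepsilon>0$, let

$$\varphi(u)=\sqrt{(h_i+u)^2+\varepsilon},\qquad X_t=tS+R\sqrt{1-t^2}\,\gamma .$$

Integration by parts gives $\mathbb E[S\psi(S)]=\frac12\mathbb E[(a^2-S^2)\psi'(S)]$ and $\mathbb E[\gamma\psi(\gamma)]=\mathbb E\psi'(\gamma)$ for smooth $\psi$ with bounded derivative. Thus, for $0<t<1$,

$$\frac{d}{dt}\,\mathbb E\varphi(X_t)=t\,\mathbb E\Big[\Big(\frac{a^2-S^2}{2}-R^2\Big)\varphi''(X_t)\Big]\le0 .$$

Now $G_i$ has the law of $X_{|\bar x_i|}$, while $X_1=S$. Letting $\varepsilon\to0$ completes the proof. □

When $S$ is logistic, the sum in (2.4) is exactly a free energy.

**Lemma 3.** *For every admissible $q$, every $y\in\mathbb R^n$ and every $\beta>0$,*

$$\sum_{x\in\mathbb B}\exp(-\beta q_y(x))\ \le\ \exp\Big(-\beta q_*+\frac{\pi^2n}{12\beta}\Big). \tag{2.5}$$

*Consequently, for $\Delta\ge0$, at most $\exp(\pi\sqrt{n\Delta/3})$ points $x\in\mathbb B$ satisfy $q_y(x)\le q_*+\Delta$.*

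*Proof.* Let $T$ have the logistic density $\frac12\,\mathrm{sech}^2t$, whose variance is $\pi^2/12$. Andrews and Mallows [4] showed that this is the law of $R\gamma$ for some $R\ge0$ independent of $\gamma$. Moreover,

$$\mathbb E|u+T|=\log(2\cosh u),$$

because both sides have second derivative $\mathrm{sech}^2u$ and equal $|u|+o(1)$ as $u\to\pm\infty$.

Put $S=T/(2\beta)$. The logarithm of the left side of (2.5) is

$$-\beta\phi-\beta\sum_i(1+h_i^2)+\sum_i\log\big(2\cosh(2\beta h_i)\big)=-\beta\Big[\phi+\sum_i\big(1+h_i^2-2\,\mathbb E|h_i+S|\big)\Big].$$

Since $4n\,\mathbb ES^2=\pi^2n/(12\beta^2)$, Lemma 2 gives (2.5). The number of points in question is then at most $\exp(\beta\Delta+\pi^2n/(12\beta))$. Take the infimum over $\beta$. □

## 3. Duality gap and improved bounds

Fix $k$ with $r\le k<n$, and let $V=(U_1,\dots,U_k)$. Define the admissible function

$$q^{(k)}(x)=\sum_{j=1}^n\min\{1,\xi_j/\xi_{k+1}\}\,\big(U_j^T(x-\bar x)\big)^2,$$

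and put $\nu_k=v(D)+\xi_{k+1}q^{(k)}_*$. By (2.2),

$$L(x,\lambda^*)\ge v(D)+\xi_{k+1}q^{(k)}(x)\qquad(x\in\mathbb R^n). \tag{3.1}$$

Since $q^{(r)}(x)=\mathrm{dist}(x,C)^2$, we have $\nu=\nu_r\le\nu_k\le v(P)$. Computing $\nu_k$ is a fixed-rank problem of the kind solved by cell enumeration [2]. We take $\nu_k$ as the bound to be improved.

### 3.1. Going beyond the distance

We need two elementary facts.

First, let $0<\omega\le\sqrt n$, and let $\Omega(\omega)$ consist of the points of $(2\omega/\sqrt k)\mathbb Z^k$ of norm at most $2\sqrt n$. For each $x\in[-1,1]^n$, some $w\in\Omega(\omega)$ satisfies $\|V^Tx-w\|\le\omega$. The lattice cubes centered at these points lie in a ball of radius $3\sqrt n$, and the unit ball of $\mathbb R^k$ has volume at most $(18/k)^{k/2}$. Hence

$$|\Omega(\omega)|\le(7\sqrt n/\omega)^k. \tag{3.2}$$

Second, the binary points of a ball with center $h$ can be listed at polynomial cost per point by fixing coordinates one at a time. Indeed, a partial assignment extends to a point of the ball exactly when its completion by the signs of $h$ lies in the ball. The set $\Omega(\omega)$ can be listed similarly.

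**Theorem 1.** *Let $r\le k<n$ and $\Delta\ge0$, and put*

$$\mathcal T=(100n/k)^k\exp\big(\pi\sqrt{n\Delta/3}\big).$$

(i) *The set $\mathcal N(\Delta)=\{x\in\mathbb B\mid q^{(k)}(x)\le q^{(k)}_*+\Delta\}$ has at most $\mathcal T$ elements.*

(ii) *The lower bound $\min\{v(P),\,\nu_k+\xi_{k+1}\Delta\}$ can be computed in $\mathcal T\,\mathrm{poly}(n)$ operations. If it equals $v(P)$, all optimal solutions of $(P)$ are obtained as well.*

*For $k=r$, this bound is $\min\{v(P),\,v(D)+\xi_{r+1}(\delta^2+\Delta)\}$.*

*Proof.* Write $q=q^{(k)}$ and take $\omega=k/\sqrt n$. The matrix $A$ of $q$ satisfies $I-A\preceq VV^T$, so

$$q(x)\le q_{Vw}(x)\le q(x)+\|V^Tx-w\|^2. \tag{3.3}$$

Compute $b=\min_{w\in\Omega(\omega)}\min_{x\in\mathbb B}q_{Vw}(x)$. By (2.3), each inner minimum is attained at $\mathrm{sign}(h)$. By (3.3), $q_*\le b\le q_*+\omega^2$.

For each $w\in\Omega(\omega)$, list the points $x\in\mathbb B$ with $q_{Vw}(x)\le b+\omega^2+\Delta$. These are the binary points of a ball. By (3.3), the lists together contain $\mathcal N(\Delta)$. By Lemma 3 and (3.2), their total length is at most

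$$(7n/k)^k\exp\Big(\pi\sqrt{(n\Delta+2k^2)/3}\Big)\le\mathcal T,$$

since $7\exp(\pi\sqrt{2/3})<100$. This proves (i).

The least value of $q$ on the lists is $q_*$, which determines $\nu_k$. By (3.1), every unlisted $x\in\mathbb B$ has $f(x)>\nu_k+\xi_{k+1}\Delta$. Evaluating $f$ on the lists therefore gives (ii). □

The optimality of $\lambda^*$ is essential here. For an arbitrary affine subspace, such as a coordinate axis, all $2^n$ binary points can be at minimum distance.

### 3.2. A bound with second-order error

Shift the optimal multiplier, and minimize the Lagrangian over the box:

$$\mu_k=\min_{x\in[-1,1]^n}L(x,\lambda^*-\xi_{k+1}e)=\min_{x\in[-1,1]^n}\big\{L(x,\lambda^*)+\xi_{k+1}(n-\|x\|^2)\big\}. \tag{3.4}$$

The objective has at most $k$ negative eigenvalues. Working with a difference of convex functions derived from the Lagrangian is in the spirit of [18]. Our contribution is the error estimate.

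**Theorem 2.** *For $r\le k<n$,*

$$\nu\ \le\ \nu_k\ \le\ \mu_k\ \le\ v(P)\ \le\ \mu_k+\tfrac43\,\eta_k^2\,\xi_n\,n .$$

*Proof.* The objective of (3.4) equals $f$ on $\mathbb B$, so $\mu_k\le v(P)$. By (3.1), it is at least

$$v(D)+\xi_{k+1}\big(q^{(k)}(x)+n-\|x\|^2\big).$$

This function is concave, so its minimum over the box is attained on $\mathbb B$ and equals $\nu_k$. Thus $\nu_k\le\mu_k$.

If $\eta_k=0$, then $\nu_k=v(P)$ and we are done. Otherwise, let $a=\eta_k$ and let $S$ be uniform on $[-a,a]$. For $u\in\mathbb R$ and $|p|\le1$,

$$\mathbb E|u+S|\ \ge\ \mathbb E\big[(u+S)\,\mathrm{sign}(S+ap)\big]=up+\tfrac a2(1-p^2). \tag{3.5}$$

Let $y$ attain the minimum in (3.4). Apply Lemma 2 to $q=(L(\cdot,\lambda^*)-v(D))/\xi_n$ at this $y$, and use (3.5) with $u=h_i$ and $p=y_i$. Since $\mathbb ES^2=a^2/3$, we get

$$q_*\le\phi+\|y-h\|^2+(1-a)(n-\|y\|^2)+\tfrac43a^2n .$$

By (2.3), $\phi+\|y-h\|^2=q(y)$. Multiply by $\xi_n$, and use $\xi_nq_*=v(P)-v(D)$ and $(1-a)\xi_n=\xi_{k+1}$. This gives the last inequality. □

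### 3.3. Relations with other bounds and the maximum cut problem

Let $C_j=\bar x+\mathrm{span}(U_1,\dots,U_j)$ and $d_j=\mathrm{dist}(\mathbb B,C_j)$. Summation by parts gives

$$\xi_{k+1}q^{(k)}(x)=\sum_{j=r}^k(\xi_{j+1}-\xi_j)\,\mathrm{dist}(x,C_j)^2 .$$

Hence $\nu_k\ge v(D)+\sum_{j=r}^k(\xi_{j+1}-\xi_j)d_j^2$. The right side is the bound of Ben-Ameur and Neto [5, 6] truncated at $k$, so both of our bounds dominate that truncation.

The weighted distance approach [17] chooses weights $w_i>0$ such that

$$M(x)=\min_{z\in C}\sum_iw_i(x_i-z_i)^2$$

is at most $L(x,\lambda^*)-v(D)$ on $\mathbb R^n$. It then uses the bound $v(D)+\min_{\mathbb B}M$. The next example shows that these earlier bounds do have first-order error.

**Example 1.** Let $n\ge4$ be even, let $u\in\mathbb B$ satisfy $e^Tu=0$, and let $a=1/\sqrt2$ and $1\le\kappa\le2$. Put

$$F(x)=(x-ae)^T\Big(I-\frac{uu^T}{n}+(\kappa-1)\frac{ee^T}{n}\Big)(x-ae).$$

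Lemma 1 applies with $Z=a(e\pm u)$, the sign being uniformly random. Here $r=1$, $\xi_2=\dots=\xi_{n-1}=1$ and $\xi_n=\kappa$.

For $x\in[-1,1]^n$, the numbers $s=e^Tx/n$ and $t=u^Tx/n$ satisfy $|s|+|t|\le1$. Therefore

$$\frac{F(x)+n-\|x\|^2}{n}=1-s^2-t^2+\kappa(s-a)^2\ \ge\ 2|s|(1-|s|)+\kappa(s-a)^2 .$$

The right side is concave on $[-1,0]$ and on $[0,1]$. Its minimum is thus $\kappa(1-a)^2$, and $x=e$ attains this value. It follows that

$$\mu_1=v(P)=v(D)+\kappa(1-a)^2n .$$

The case $\kappa=1$ shows that $\delta^2=(1-a)^2n$. Hence $\nu=\nu_1=\dots=\nu_{n-2}$ all have error $(1-a)^2\eta_1\xi_nn$.

Weights do not remove this error. Let $e_i$ denote the $i$th unit vector, and suppose $u_i=u_j$ with $i\ne j$. The inequality $M\le F$ at $ae+e_i-e_j$ gives $4w_iw_j/(w_i+w_j)\le2$, so $\min\{w_i,w_j\}\le1$. Thus at most two weights exceed $1$. Split $(1-a)e$ into its parts on and off those coordinates. Since $v\mapsto\sqrt{M(ae+v)}$ is a seminorm,

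$$M(e)\le(1-a)^2(\sqrt n+2)^2=\delta^2+O(\sqrt n).$$

In the maximum cut form, our constants improve.

**Proposition 1.** *If $c=0$, then Theorem 1 holds with $\pi\sqrt{n\Delta/12}$ in place of $\pi\sqrt{n\Delta/3}$, and Theorem 2 holds with $\pi/8$ in place of $4/3$.*

*Proof.* We may take $\bar x=0$, so that $\Sigma_{ii}=1$. For $S=R\gamma$, repeat the proof of Lemma 2 with $G=RW$ and $x'=x-G$. Then

$$q_*\le q(x')\le\phi+\sum_i(1-|h_i+G_i|)^2 .$$

Taking expectations gives (2.4) with $n\,\mathbb ES^2$ in place of $4n\,\mathbb ES^2$. The first claim follows through Lemma 3.

For the second, take the constant $R=a\sqrt{\pi/8}$ with $a=\eta_k$. Given $|p|<1$, choose $t$ with $\mathbb E\,\mathrm{sign}(\gamma+t)=p$. Then

$$\mathbb E|u+R\gamma|\ge\mathbb E\big[(u+R\gamma)\,\mathrm{sign}(\gamma+t)\big]=up+\tfrac a2\exp(-t^2/2).$$

The square $[-|t|,|t|]^2$ has Gaussian measure $p^2$ and contains a disc of measure $1-\exp(-t^2/2)$. So the lower bound in (3.5) holds for $S=R\gamma$, also for $|p|=1$ by continuity. The proof of Theorem 2 now applies. □

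## 4. Computation of the bounds

We show how to approximate $\mu_k$ and how to close the gap completely. The cases $r=1$ and $r=2$ then show how far our estimates can be improved.

### 4.1. Grid search and exact solution

**Proposition 2.** *Let $r\le k<n$ and $0<\varepsilon\le1$. A number in $[\mu_k-\varepsilon^2\xi_{k+1}n,\ \mu_k]$ can be computed by solving at most $(7/\varepsilon)^k$ convex quadratic programs over $[-1,1]^n$.*

*Proof.* For each $w\in\Omega(\varepsilon\sqrt n)$, minimize the convex function

$$L(x,\lambda^*-\xi_{k+1}e)+\xi_{k+1}\|V^Tx-w\|^2$$

over the box. The least of these minima lies in $[\mu_k,\ \mu_k+\varepsilon^2\xi_{k+1}n]$. Subtract $\varepsilon^2\xi_{k+1}n$. □

The exact algorithm runs a mean-field iteration from each grid point. Lemma 3 shows that one of these runs puts substantial probability on any given optimal solution.

**Theorem 3.** *Let $r\le k<n$, and let $\eta\in(0,1]$ satisfy $\eta\ge\eta_k$. All optimal solutions of $(P)$ can be found in*

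$$(10/\eta)^k\exp(7\eta n)\,\mathrm{poly}(n)$$

*operations.*

*Proof.* Let $q=(L(\cdot,\lambda^*)-v(D))/\xi_n$, whose matrix is $A=Q^*/\xi_n$. Put $\beta=1/(4\eta)$ and $\omega=\eta\sqrt{n/2}$. By (3.2), $|\Omega(\omega)|\le(10/\eta)^k$.

For each $w\in\Omega(\omega)$, define distributions $p_0,p_1,\dots$ on $\mathbb B$. Let $p_0$ be uniform. If $p_t$ has mean $u^t$, set

$$y^t=Vw+(I-VV^T)u^t,\qquad p_{t+1}(x)\propto\exp(-\beta q_{y^t}(x)).$$

By (2.3), $p_{t+1}$ is the product distribution with means $\tanh(2\beta h_i)$, so each step has polynomial cost.

After $\ell=\lceil\log_2n\rceil$ steps, list the points with $p_\ell(x)\ge\exp(-7\eta n-1)$. There are at most $\exp(7\eta n+1)$ of them, and they are the binary points of a ball. It suffices to show that every optimal solution $x^*$ is listed for some $w$.

Choose $w$ with $\|V^Tx^*-w\|\le\omega$, and put $H_t=-\log p_t(x^*)$. Since $q(x^*)=q_*$, (2.3) and (2.5) give

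$$\begin{aligned}H_{t+1}&\le\beta\,(x^*-y^t)^T(I-A)(x^*-y^t)+\frac{\pi^2n}{12\beta}\\&\le\beta\omega^2+\beta\eta\,\|x^*-u^t\|^2+\frac{\pi^2n}{12\beta}.\end{aligned}$$

The second step uses $I-A\preceq VV^T+\eta(I-VV^T)$.

Let $\theta_i$ be the probability under $p_t$ that $x_i=x_i^*$. The inequality $2(1-\theta)^2\le-\log\theta$ on $(0,1]$ yields

$$\|x^*-u^t\|^2=4\sum_i(1-\theta_i)^2\le2H_t .$$

Therefore

$$H_{t+1}\le\tfrac12H_t+\Big(\frac18+\frac{\pi^2}3\Big)\eta n\le\tfrac12H_t+\tfrac72\eta n .$$

As $H_0=n\log2$, we conclude that $H_\ell\le1+7\eta n$. □

Taking $\eta=\max\{\eta_k,k/n\}$, we see that $(P)$ is solvable in polynomially many operations if $k$ is fixed and $\eta_k=O((\log n)/n)$. It is solvable in $2^{o(n)}$ operations if $k=o(n)$ and $\eta_k=o(1)$.

Now fix $k$ and $\theta\in(0,1]$. Use Proposition 2 with $\varepsilon=\theta\eta_k$ if $\eta_k\ge1/n$, and Theorem 3 with $\eta=1/n$ otherwise. Polynomially many operations and convex quadratic programs then give a lower bound with error at most $(\frac43+\theta^2)\eta_k^2\xi_nn$.

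### 4.2. The case $r=1$: optimality of the orders

By the sparsification lemma [12], the Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time subexponential in the number of clauses.

**Theorem 4.** *Consider rational instances of $(P)$ with $r=1$ and $\lambda^*=0$.*

(i) *There is an absolute constant $b>0$ with the following property. For every fixed rational $\eta\in(0,1)$, it is NP-hard to approximate $v(P)$ within $b\,\eta^2\xi_nn$ on the instances with $\eta_1\le\eta$.*

(ii) *Fix a rational $\alpha\in(0,1]$. Under ETH, no algorithm computes $v(P)$ in time $2^{o(n^\alpha)}$, times a polynomial in the input length, on the instances with $\eta_1\le n^{\alpha-1}$ and $v(P)\le\nu+\xi_2n^{2\alpha-1}$.*

Theorem 1 with $\Delta=n^{2\alpha-1}$ and Theorem 3 with $\eta=n^{\alpha-1}$ each solve the instances in (ii) in $2^{O(n^\alpha)}$ operations. Both exponents thus have the right order at every polynomial scale.

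*Proof.* Let $K$ be an integer matrix with $m$ columns whose absolute row and column sums are at most $3$. Then $K^TK\preceq9I$. Put $\mathrm{opt}(K)=\min_{y\in\{-1,1\}^m}\|Ky\|^2$. We use two facts about this quantity.

*(a) For some $b_0>0$, approximating $\mathrm{opt}(K)$ within $b_0m$ is NP-hard.* If $K$ is the edge–vertex incidence matrix of a graph of degree at most three, then $\|Ky\|^2$ is four times the number of uncut edges. Maximum cut on such graphs is NP-hard to approximate within some constant factor [1].

*(b) Under ETH, $\mathrm{opt}(K)$ cannot be computed in time $2^{o(m)}$.* Apply the standard linear-size reduction from 3-SAT to not-all-equal 3-SAT, and give each occurrence of a variable its own column. Use a row $\pm y_i\pm y_j\pm y_l$ for each clause. Link the copies of each variable along a path by rows $y_i-y_j$. Then $\mathrm{opt}(K)$ equals the number of clauses exactly when the formula is satisfiable.

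We now embed $K$ in an instance with $r=1$. Take an integer $N>5m$, and set $n=m+N$ and $\epsilon=m/N$. Define

$$B=I+\frac\epsilon9K^TK,\qquad A_0^{-1}=B^{-1}-\frac4Nee^T .$$

Then $(1-5\epsilon)I\preceq A_0^{-1}\preceq I$. For $(y,z)\in\mathbb R^m\times\mathbb R^N$, let

$$F(y,z)=\min_{t\in\mathbb R}\Big\{(y-te)^TA_0(y-te)+\|z-(1-t/2)e\|^2\Big\}. \tag{4.1}$$

This quadratic function has rational coefficients computable in polynomial time. Its zero set is the line $C=\{(te,(1-t/2)e)\mid t\in\mathbb R\}$.

Let $t=4$ with probability $1/16$, and $t=0$ otherwise. Every coordinate of the resulting point of $C$ has second moment $1$, so Lemma 1 applies. Moreover,

$$\mathrm{dist}(\cdot,C)^2\le F\le\frac{\mathrm{dist}(\cdot,C)^2}{1-5\epsilon},$$

and hence

$$r=1,\qquad 1\le\xi_2\le\xi_n\le\frac1{1-5\epsilon},\qquad\eta_1\le5\epsilon .$$

Next we minimize (4.1) over binary $(y,z)$. If $t>2$, the expression in braces is at least

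$$m(t-1)^2+\frac N4(4-t)^2\ge\frac{9m}2 .$$

If $t\le2$, the choice $z=e$ is optimal. By the Sherman–Morrison formula,

$$F(y,e)=y^T\Big(A_0^{-1}+\frac4Nee^T\Big)^{-1}y=y^TBy\le(1+\epsilon)m\le\frac{6m}5 .$$

Together with (1.2), this yields

$$v(P)-v(D)=m+\frac\epsilon9\,\mathrm{opt}(K),\qquad v(P)-\nu\le\frac{6m^2}N. \tag{4.2}$$

For (i), take $N=\lceil10m/\eta\rceil$. Then $\eta_1\le\eta$, $\xi_n\le2$, $\epsilon\ge\eta/11$ and $n\le12m/\eta$. By (4.2), an error of $b\eta^2\xi_nn$ in $v(P)$ produces an error of at most $2376\,bm$ in $\mathrm{opt}(K)$. Take $b=b_0/2376$ and apply (a).

For (ii), take $n=\lceil(7m)^{1/\alpha}\rceil$ and $N=n-m$. Then $m\le n^\alpha/7$ and $N\ge6n/7$. Hence $5\epsilon\le n^{\alpha-1}$ and $6m^2/N\le n^{2\alpha-1}$. Since $n^\alpha=O(m)$, the claim follows from (b). □

### 4.3. The case $r=2$: sharpness of the constants

**Proposition 3.** *Let $k=r=2$. The constant $4/3$ in Theorem 2 cannot be decreased. For $\Delta=n^\alpha$ with any fixed $\alpha\in(-1,1)$, the constant $\pi/\sqrt3$ in the exponent of Theorem 1(i) cannot be decreased.*

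*Proof.* Fix $\varepsilon\in(0,1)$, and let $m,N\to\infty$ with $m=o(N)$. Implied constants may depend on $\varepsilon$. Put $a_j=j/(2N)$. Let $C$ be the plane of points $z(t,s)$ with the following coordinates:

- the pair $(1-t)a_j+t,\ (1-t)a_j-t$, for $j=1,\dots,m$;
- $N$ copies of $1-2t$;
- $\lceil\varepsilon N\rceil$ copies of the triple $\big(1-t+s,\ 1-\frac25t+\frac45s,\ 1-\frac25t-\frac45s\big)$;
- a last coordinate equal to $1$.

Thus $n=(1+3\varepsilon+o(1))N$. Put $\eta=m/(2N)$ and

$$F(x)=\mathrm{dist}(x,C)^2-\eta(x_n-1)^2 .$$

Lemma 1 applies with $Z=z(1,\pm1)$, the sign being uniformly random. The instance has $r=2$, $\xi_3=1-\eta$, $\xi_n=1$ and duality gap $\delta^2$.

Let $\Psi(t,s)=\mathrm{dist}(z(t,s),\mathbb B)^2$. We first show that

$$\Psi(0,0)\le\delta^2+O(m^4/N^3). \tag{4.3}$$

The triple is an injective affine function of $(t,s)$. Checking the four sign patterns of its last two entries shows that it is binary only at $(0,0)$. The triples therefore contribute at least $bNt^2$ to $\Psi$, for some $b=b(\varepsilon)>0$. Since $\Psi(0,0)\le2m$, a minimizer of $\Psi$ has $t=o(1)$.

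At such a point, the copies of $1-2t$ contribute $4Nt^2$. The $j$th pair contributes

$$2+2t^2+2(1-t)^2a_j^2-4\max\{(1-t)a_j,|t|\}.$$

This is at least its value at $t=0$ minus $4a_j|t|+4(|t|-(1-t)a_j)_+$. Comparison with an integral gives $\sum_j(|t|-(1-t)a_j)_+\le Nt^2/(1-t)$. Consequently,

$$\delta^2-\Psi(0,0)\ge(b-o(1))Nt^2-\frac{2m^2}N|t|\ge-O(m^4/N^3),$$

which is (4.3).

For the first claim, evaluate (3.4) at the point whose entries are $a_j/\eta$ on the $j$th pair and $1$ elsewhere. Bounding its distance to $C$ by its distance to $z(0,0)$, we get

$$\mu_2-v(D)\le\Psi(0,0)-\frac2\eta\sum_{j=1}^m(\eta-a_j)^2=\Psi(0,0)-\Big(\frac43-o(1)\Big)\eta^2N .$$

Since $m^4/N^3=O(\eta^4N)$, (4.3) gives $v(P)-\mu_2\ge(\frac43-o(1))\eta^2N$. As $\varepsilon$ is arbitrary, the constant $4/3$ is sharp.

For the second claim, take $m=\lceil N^\theta\rceil$ with $(1+\alpha)/2<\theta<(3+\alpha)/4$. Put $\tau=(1-\varepsilon)N\Delta/4$. Then $m^4/N^3=o(\Delta)$, $\tau\to\infty$ and $m/\sqrt\tau\to\infty$.

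The binary point nearest to $z(0,0)$ is $e$. Flipping one coordinate of the $j$th pair adds $2j/N$ to its squared distance. Choose two subsets of $\{1,\dots,m\}$, each with sum at most $\tau$. Flip the first coordinates of the pairs indexed by one subset, and the second coordinates of those indexed by the other. By (4.3), for large $N$ the resulting point lies in $\mathcal N(\Delta)$.

By Hardy and Ramanujan [10], there are $\exp((1+o(1))\pi\sqrt{\tau/3})$ sets of positive integers with sum at most $\tau$. For any $\beta>0$, the number of these that use only integers above $m$ is at most

$$\exp(\beta\tau)\prod_{j>m}\big(1+\exp(-\beta j)\big)\le\exp\big(\beta\tau+\beta^{-1}\exp(-\beta m)\big).$$

Taking $\beta$ to be an arbitrarily small constant times $\tau^{-1/2}$ shows that this number is $\exp(o(\sqrt\tau))$. So restricting to subsets of $\{1,\dots,m\}$ does not change the leading exponent, and

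$$\log|\mathcal N(\Delta)|\ge(2-o(1))\,\pi\sqrt{\tau/3}=(1-o(1))\,\pi\sqrt{(1-\varepsilon)N\Delta/3}.$$

Again $\varepsilon$ is arbitrary, and the claim follows. □

## 5. Conclusion and discussions

At the optimal multiplier, the set $C$ carries a random vector whose coordinates all have second moment one. This fact limits the number of binary points that are nearly closest to $C$. It also gives a bound whose error is quadratic in $\eta_k$, and an exact algorithm whose exponent is linear in $\eta_kn$.

Theorem 1 applies to every spectrum, but for fixed $k$ its polynomial range is only $\Delta=O((\log n)^2/n)$. The guarantees of Theorems 2 and 3 are informative mainly when $\eta_k$ is small. We do not claim that our bounds dominate the weighted distance bound, the parametric dual or the Lasserre hierarchy on every instance. The best constant in the exponent of Theorem 3 remains open, as does the best constant in front of $\eta_r^2\xi_nn$ that a polynomial-time bound can attain for fixed $r$.
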